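# The Exact Regret Constant of Continuum-Armed Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with knapsacks, a learner must find good actions while those actions consume limited resources. When actions are continuous and the responses are smooth but unknown, existing $\sqrt T$ guarantees require concavity and carry logarithmic and dimension factors. The exact regret has remained open. This paper determines it for almost every smooth instance, with no convexity assumption. If the optimal mixture has atoms of weights $p_k$, the local minimax regret is
$$\Big(\sum\nolimits_k \sigma_k\sqrt{p_k}\,\operatorname{tr}P_{kk}^{1/2}+o(1)\Big)\sqrt T .$$
Here $\sigma_k$ is the noise level of the Lagrangian at atom $k$, and $P_{kk}$ is a diagonal block of an explicit projector. We first develop a primal-dual framework that meets the budgets despite biased derivative estimates. We then design the injected noise from which those derivatives are learned. The resulting algorithm needs no knowledge of the instance and meets all budgets with probability at least $1-T^{-2}$. Finally, we prove a matching lower bound for all policies and evaluate the constant for network revenue management.

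## 1 Introduction

Many sequential decisions draw on budgets that cannot be replenished. An airline learns demand while selling a fixed stock of seats, and an advertiser tunes bids while spending a fixed sum. The action is a continuous vector, and it changes the distribution of both reward and consumption in an unknown way.

Such problems are known as *blind network revenue management* [4] and, more generally, *bandits with knapsacks* [3]. Nondegenerate instances with finitely many arms admit logarithmic regret [8, 13, 17]. Continuous actions are less well understood. For $d$ products with nonparametric demand, the best bound we know is $\tilde O(d^{3.25}\sqrt T)$, which requires revenue to be strongly concave in demand [15]. Without concavity, the best policy may mix several actions, and the general bounds have exponents that approach one as $d$ grows [4].

These results do not identify the cost of learning a given instance. They do not even show whether a binding budget raises or lowers that cost. The obstacle is a mismatch of scales. A learner with regret of order $\sqrt T$ can locate the optimal actions only to within $T^{-1/4}$. An exact constant requires the binding budgets to be spent to within $o(T^{-1/2})$ per round.

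Our starting point is an idea of Yan and Cao [21], developed for performative prediction under known constraints. Their primal-dual method learns a response matrix from injected noise. It tolerates bias in the resulting gradients, because curvature makes the bias enter the regret only through its square. This suggests three questions. *Which quadratic form of the error is actually paid when the constraints are unknown and the optimum is a mixture? Which injected noise minimizes this payment plus the cost of the noise itself? Can any other policy do better?*

We answer all three. Our contributions are as follows.

- We show that only an explicit projection of the gradient error is paid. Feedback through the multiplier makes the constraint errors negligible.
- We design the injected noise and obtain regret $(\Gamma+o(1))\sqrt T$, where $\Gamma$ is the constant in the abstract. For network revenue management with one optimal price vector and $m_*$ binding resources, $\Gamma=(d-m_*)\sigma_1$.
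- We prove that no policy improves on $\Gamma$ throughout any neighborhood of the instance. We also show that our nondegeneracy assumption holds generically.

To our knowledge, this is the first exact regret constant for continuum-armed bandits with knapsacks. The result is asymptotic in $T$ and uses three derivatives, so it does not replace finite-horizon bounds proved under weaker smoothness.

### 1.1 Related Work

Nonparametric pricing with inventories has $\tilde O(\sqrt T)$ regret for one product [20], and nearly this rate for very smooth multiproduct demand [5]. Miao and Wang obtained $\tilde O(d^{3.5}\sqrt T)$ [14] and then $\tilde O(d^{3.25}\sqrt T)$ [15]. The latter is the closest work to ours. It uses a primal-dual method with a correction based on Jasin's linear rate control [11]. Our feedback step is of the same kind, but it moves mixture weights as well as actions.

Without budgets, bounds of order $d\sqrt T$ are known for smooth strongly convex losses [2, 18]. Locally minimax bounds, tight up to universal factors, are known for linear bandits on ellipsoids [22]. A recent preprint studies sharp constants when the optimal policy is uninformative [1]. We know of no such result with unknown budget constraints.

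We also borrow several tools. Noise injection for decision-dependent data appears in [16], and our symmetric probes follow Spall [19]. Regret is treated as experiment design in [6]. Projection along active constraints governs efficiency in first-order stochastic optimization [7]. Reducing the fluid program to finitely many equations is standard in semi-infinite programming [10]. Our lower bound combines a conditional form of the van Trees inequality [9] with the link between action dispersion and information used by Keskin and Zeevi [12].

## 2 Problem Setup

The action set $\Theta$ is a finite disjoint union of unit cubes of dimension at most $d$. A cube of dimension zero is an ordinary arm, such as a null action. Points in different cubes are at distance $d+1$.

In round $t\le T$, the learner chooses $\theta_t\in\Theta$ and observes $Z_t\sim\mathcal D(\theta_t)$. The horizon is known and the map $\mathcal D$ is unknown. A known bounded function
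$$Y(\theta;Z)=(\ell(\theta;Z),c(\theta;Z))\in\mathbb R^{1+m}$$
gives the loss and the consumption of $m$ resources, net of the per-round budget. Taking $Z=Y$ gives ordinary bandit feedback. Let $F(\theta)=(f(\theta),g(\theta))$ and $\Sigma(\theta)$ be the mean and covariance of $Y$. Write $c_t=c(\theta_t;Z_t)$ and $C_t=\sum_{i\le t}c_i$. The budgets are met when $C_T\le0$.

The benchmark is the fluid program over probability measures $\pi$ on $\Theta$:
$$\mathrm{OPT}=\min_\pi\ \int f\,d\pi\quad\text{s.t.}\quad\int g\,d\pi\le0.\tag{1}$$
Regret and violation are
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^Tf(\theta_t)-T\,\mathrm{OPT},\qquad \mathrm{Vio}(T)=\mathbb E\big\|[C_T]^+\big\|_1 .$$

A policy tailored to one instance has nothing to learn, so we measure difficulty over neighborhoods. Let $\mathcal N_\epsilon$ contain the maps $\mathcal D'$ with $\|F'-F\|_{C^3}+\|\Sigma'-\Sigma\|_{C^1}\le\epsilon$. For a penalty $\kappa>0$, the *local minimax regret* is
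$$\mathfrak R_T(\epsilon)=\inf_{\text{policies}}\ \sup_{\mathcal D'\in\mathcal N_\epsilon}\big[\mathrm{Reg}(T)+\kappa\,\mathrm{Vio}(T)\big].$$
A lower bound on $\mathfrak R_T$ applies in particular to policies that never exceed a budget.

**Example 1 (Blind Network Revenue Management).** A seller posts prices $\theta\in[0,1]^d$ and observes a bounded demand vector $Z$. A known matrix $A$ converts sales to resource use, and the initial inventory is $T\beta$. Then $\ell=-\theta^\top Z$ and $c=AZ-\beta$. A null action closes sales.

Our goal is to find the limit of $\mathfrak R_T(\epsilon)/\sqrt T$ as $T\to\infty$ and then $\epsilon\to0$, and to attain it with one algorithm for all nondegenerate instances.

## 3 Probing Primal-Dual Algorithm

### 3.1 Primal-Dual Framework for Mixtures

Under the assumptions of §4, program (1) has a solution with atoms $a_1^*,\dots,a_K^*$, weights $p_k^*>0$, and multiplier $\lambda^*\ge0$ with support $S$. The atoms minimize $L=f+\lambda^{*\top}g$, and $\min L=\mathrm{OPT}$. With $\Delta=L-\mathrm{OPT}\ge0$, every policy satisfies
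$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Delta(\theta_t)-\lambda^{*\top}\mathbb E\,C_T.\tag{2}$$

Call a coordinate of an atom *free* if it lies in $(0,1)$, and let $d_k$ be the number of free coordinates of $a_k^*$. Unless stated otherwise, derivatives and displacements at an atom use only these coordinates. Put $w=(1,\lambda^*)$ and
$$b_k=g_S(a_k^*),\qquad G_k=\nabla g_S(a_k^*),\qquad H_k=\nabla^2L(a_k^*),\qquad\sigma_k^2=w^\top\Sigma(a_k^*)w .$$

Collect the unknowns in $z=(a,p,\lambda,v)$, where $\sum_kp_k=1$, $\lambda\in\mathbb R^S$ and $v\in\mathbb R$. With $L_\lambda=f+\lambda^\top g_S$, define
$$\Psi(z)=\Big(\big(\nabla L_\lambda(a_k)\big)_k,\ \big(L_\lambda(a_k)-v\big)_k,\ \sum\nolimits_kp_kg_S(a_k)\Big).\tag{3}$$
This square system vanishes at $z^*=(a^*,p^*,\lambda_S^*,\mathrm{OPT})$. Its Jacobian there acts on directions $(e,q,\mu,\nu)$ with $\sum_kq_k=0$ by
$$J(e,q,\mu,\nu)=\Big((H_ke_k+G_k^\top\mu)_k,\ (b_k^\top\mu-\nu)_k,\ \sum\nolimits_k(p_k^*G_ke_k+q_kb_k)\Big).\tag{4}$$

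We measure errors in the atoms by $x(z)=\big(\sqrt{p_k^*}H_k^{1/2}(a_k-a_k^*)\big)_k$. Define
$$Mx=\sum\nolimits_k\sqrt{p_k^*}\,G_kH_k^{-1/2}x_k,\qquad E=\operatorname{span}\{b_k-b_1:k\le K\},\qquad\mathcal T=\{x:Mx\in E\}.$$
Thus $\mathcal T$ consists of the displacements whose first-order effect on the binding budgets can be undone by reweighting. Let $P$ be the orthogonal projector onto $\mathcal T$, with diagonal blocks $P_{kk}\in\mathbb R^{d_k\times d_k}$. The regret constant is
$$\Gamma(\mathcal D)=\sum_{k=1}^K\operatorname{tr}W_k^{1/2},\qquad W_k=p_k^*\sigma_k^2P_{kk}.\tag{5}$$

Suppose that $T'$ rounds remain and that we have estimates $\bar z$, $\hat b_k$ and $\hat G_k$. Set
$$\tilde b_k=\hat b_k-\sum\nolimits_l\bar p_l\hat b_l,\qquad s=\big(C_{T-T',S}+T^{5/12}\mathbf 1\big)/T' .$$
The vector $s$ spreads past net consumption and a small margin over the remaining rounds. We maintain a correction $\mu_t\in\mathbb R^S$ to the multiplier, starting at zero. In round $t$ we play $a_{k,t}$ with probability $p_{k,t}$ and then update $\mu_t$:
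$$a_{k,t}=\bar a_k-\hat G_k^\top\mu_t,\qquad p_{k,t}=\bar p_k\big(1-\tilde b_k^\top\mu_t\big),\qquad\mu_{t+1}=\mu_t+\eta\,(c_{t,S}+s).\tag{6}$$
The primal variables use estimated derivatives, while the dual variable uses realized consumption.

### 3.2 Algorithm Design for Unknown Responses

We use the parameters
$$\delta=1/\log T,\qquad\rho=T^{-1/(9(d+2))},\qquad h=T^{-1/6},\qquad\eta=T^{-2/3}.$$

**Pilot Estimation:** Each point used in the pilot is played $\lceil\rho^{-6}\log^2T\rceil$ times.

1. Form sample means $(\tilde f,\tilde g)$ on a regular grid with $\lceil\rho^{-3}\rceil+1$ points per axis. Let $\tilde\pi$ be a basic optimal solution of $\min\int\tilde f\,d\pi$ subject to $\int\tilde g\,d\pi\le(\rho^3\log T)\mathbf 1$. It has at most $m+1$ support points.
2. Estimate $S$ by $\{i:\int\tilde g_i\,d\tilde\pi\ge-\delta\}$. Among support points of mass at least $\delta$, choose a maximal $\delta$-separated subset. Round each coordinate within $\delta$ of $0$ or $1$ to that endpoint. Call the resulting points $a_k^0$.
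3. Sample the points $a_k^0+\rho u$ for $u\in\{-1,0,1\}^{d_k}$. Estimate $F$ and its first two derivatives by central differences, and $\Sigma$ by the sample covariance.
4. With the atoms fixed, choose $(p^0,\lambda^0,v^0)$ by linear least squares in the estimated system (3). This gives $z^0$. Substitute the estimates into §3.1 to obtain $\hat b_k,\hat G_k,\hat H_k,\hat J$ and $\hat W_k$.

**Derivative Estimation by Injected Noise:** The shape of the noise is given by
$$V_k=(\hat W_k+\delta I)^{1/2},\qquad U_k=(p_k^0)^{-1/2}\hat H_k^{-1/2}V_k^{1/2}.$$
Let $j_*=\lceil\frac13\log_2T\rceil$. Set $n_j=\lceil\delta2^j\sqrt T\rceil$ for $0\le j<j_*$, and $n_{j_*}=\lceil T^{5/6}/2\rceil$.

Epoch $j$ consists of $n_j$ independent pairs of rounds. For pair $i$, draw an index $k_i\sim p^j$ and a vector $u_i$ of independent uniform signs. Play $a_{k_i}^j\pm hU_{k_i}u_i$ and observe $Y_i^\pm$. Estimate $F(a_k^j)$ and $\nabla F(a_k^j)$, respectively, by
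$$\frac1{2n_jp_k^j}\sum_{i:k_i=k}(Y_i^++Y_i^-),\qquad\frac1{2hn_jp_k^j}\sum_{i:k_i=k}(Y_i^+-Y_i^-)\,u_i^\top U_k^{-1}.\tag{7}$$
Substituting (7) into (3) gives an estimate $\hat\Psi_j$ of $\Psi(z^j)$.

> **Algorithm 1: Probing Primal-Dual Algorithm**
>
> 1. Run the pilot and compute the matrices $U_k$.
> 2. For $j=0,\dots,j_*$, run epoch $j$ and set $z^{j+1}=z^j-\hat J^{-1}\hat\Psi_j$.
> 3. Set $\bar z=z^{j_*+1}$ and run (6) until round $T$.
>
> If a step is undefined or prescribes an invalid action or distribution, play a fixed action for the remaining rounds.

**Remark 1.** The algorithm receives only $\Theta$, $m$ and $T$, and it uses only the observed values of $Y$.

## 4 Regret Analysis

We first state the assumptions and describe how the optimum responds to perturbations. We then analyze the framework and its inputs, and finish with matching upper and lower bounds.

**Assumption 1 (Smoothness).** The moments of $Y$ of order at most three are $C^3$ functions of $\theta$ on each cube.

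**Assumption 2 (Nondegeneracy).** There are distinct atoms $a_k^*$, positive weights $p_k^*$ summing to one, and $\lambda^*\ge0$ with support $S$, such that:

- **(a)** $\sum_kp_k^*g_i(a_k^*)$ is zero for $i\in S$ and negative for $i\notin S$.
- **(b)** The atoms are exactly the global minimizers of $L$. Each $H_k$ is positive definite, and the inward derivative of $L$ in each non-free coordinate of an atom is positive.
- **(c)** The vectors $b_k$ are affinely independent. Together with the columns of the matrices $G_k$, they span $\mathbb R^S$.

Every feasible $\pi$ has $\int f\,d\pi\ge\int L\,d\pi\ge\min L$. By (a) and (b), the stated mixture attains equality, so it solves (1). The next proposition shows that Assumption 2 excludes only exceptional instances.

**Proposition 1 (Genericity).** *Let $F$ be any $C^3$ function. On each cube, add a polynomial of degree at most $3m+8$ to $f$. Add one constant vector to $g$. For Lebesgue-almost every such perturbation for which (1) is feasible, Assumption 2 holds.*

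The proof is in Appendix G. Assumptions 1 and 2 are in force from now on.

**Lemma 1 (Sensitivity of the Optimum).**

1. *$J$ is invertible. If $z-z^*=-J^{-1}(\xi,0,0)$, then $x(z)=-Py$, where $y_k=\sqrt{p_k^*}H_k^{-1/2}\xi_k$. The projector $P$ is locally a smooth function of $(p_k^*,b_k,G_k,H_k)_k$.*
2. *There are $\epsilon_0,c_0>0$ such that every $\mathcal D'\in\mathcal N_{\epsilon_0}$ satisfies Assumption 2 with the same $K$, $S$ and free coordinates, and with uniform margins. Marking its quantities by primes, we have*
$$z'-z^*=-J^{-1}\Psi'(z^*)+O(\|F'-F\|_{C^3}^2),\qquad\Delta'(\theta)\ge c_0\min_k\|\theta-a_k'\|^2 .$$
3. *Fix $\gamma\in(0,1)$. For all $\mathcal D'$ sufficiently close to $\mathcal D$ and all $\theta$ in a fixed small ball around $a_k^*$,*
$$\Delta'(\theta)\ge\tfrac{1-\gamma}2\big\|H_k^{1/2}(\theta-a_k')_{\rm free}\big\|^2 .$$

The proof is in Appendix A. In particular, $\Gamma$ is continuous at $\mathcal D$.

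In Lemmas 2–4, the instance being played is any member of $\mathcal N_{\epsilon_0}$, and the notation of §3.1 refers to that instance. Constants are uniform over $\mathcal N_{\epsilon_0}$, $T$ is sufficiently large, and $\tilde O$ hides powers of $\log T$. "With high probability" means that the failure probability is smaller than every fixed power of $1/T$.

**Lemma 2 (Guarantee for the Primal-Dual Framework).** *Suppose that $T-T'=O(T^{5/6})$, that $\hat b_k$ and $\hat G_k$ have error $O(\rho)$, and that*
$$\|\bar z-z^*\|=\tilde O(T^{-1/4}),\qquad\Big\|\sum\nolimits_k\bar p_kg_S(\bar a_k)\Big\|=\tilde O(\rho T^{-1/4}),\qquad\|C_{T-T',S}\|=\tilde O(T^{7/12}).$$
*Then, with high probability, (6) gives $C_T\le-\frac12T^{5/12}\mathbf 1$, $\|C_{T,S}\|=O(T^{5/12})$, and*
$$\sum_{t>T-T'}\Delta(\theta_t)\le\frac T2\|x(\bar z)\|^2+\tilde O(\rho\sqrt T).$$

**Remark 2.** Lemmas 1 and 2 give an exact version of the squared-error principle of [21]. To leading order, a gradient error $\xi$ costs $\frac T2\|Py\|^2$. With exact inputs, Lemma 2 gives regret $o(\sqrt T)$. The leading term in our theorems is therefore entirely a cost of learning, and is unchanged if the benchmark is the best policy that knows $\mathcal D$.

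The proof is in Appendix B. The next two lemmas, proved in Appendices C and D, supply the required inputs.

**Lemma 3 (Pilot Accuracy).** *With high probability, the pilot uses $\tilde O(T^{1/3})$ rounds and identifies $K$, $S$ and the free coordinates. After relabeling the atoms, $z^0,\hat b_k,\hat G_k,\hat H_k,\hat J$ and $\hat W_k$ all have error $O(\rho)$.*

**Lemma 4 (Cost and Accuracy of Probing).** *With high probability, the hypotheses of Lemma 2 hold and*
$$\sum_{t\text{ in the epochs}}\Delta(\theta_t)\le\frac{\sqrt T}2\Big(\sum_k\operatorname{tr}V_k+O(\delta)\Big),\qquad\|x(\bar z)\|^2\le\|Py\|^2+\tilde O(\rho T^{-1/2}).$$
*Here $y$ is a random vector generated in the last epoch. Given any history before that epoch on which the earlier high-probability events hold,*
$$\mathbb E\|Py\|^2\le T^{-1/2}\Big(\sum_k\operatorname{tr}(W_kV_k^{-1})+O(\delta)\Big).$$

**Remark 3.** At atom $k$, probing and estimation error together cost $\frac{\sqrt T}2[\operatorname{tr}V_k+\operatorname{tr}(W_kV_k^{-1})]$. The infimum is approached as $V_k\to W_k^{1/2}$, which explains the design.

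> **Theorem 1 (Upper Bound).** *There is $T_0$ such that, for all $T\ge T_0$ and all $\mathcal D'\in\mathcal N_{\epsilon_0}$, Algorithm 1 satisfies*
> $$\Pr(C_T\le0)\ge1-T^{-2},\qquad\mathrm{Reg}(T)\le\Big(\Gamma(\mathcal D')+O\big(1/\sqrt{\log T}\big)\Big)\sqrt T .$$
>
> **Theorem 2 (Lower Bound).** *For every $\kappa>\|\lambda^*\|_\infty$ and every $\epsilon\in(0,\epsilon_0]$,*
> $$\liminf_{T\to\infty}\mathfrak R_T(\epsilon)/\sqrt T\ge\Gamma(\mathcal D).$$

The proofs are in Appendices E and F. Theorem 1 gives $\mathrm{Vio}(T)=O(1/T)$. By continuity of $\Gamma$, for every $\kappa>\|\lambda^*\|_\infty$,
$$\lim_{\epsilon\to0}\liminf_{T\to\infty}\frac{\mathfrak R_T(\epsilon)}{\sqrt T}=\lim_{\epsilon\to0}\limsup_{T\to\infty}\frac{\mathfrak R_T(\epsilon)}{\sqrt T}=\Gamma(\mathcal D).$$

**Remark 4.** Suppose that consumption is nonnegative and a null action exists. Switch permanently to the null action whenever one more round could exceed a budget. The budgets then hold surely. By the margin in Lemma 2, the switch does not occur with high probability, so the constant is unchanged.

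**Remark 5.** The pilot searches a grid, and $T_0$ may be exponential in $d$ or larger. We make no claim about shorter horizons.

## 5 Worked Examples

We evaluate (5) in three regimes, always under Assumptions 1 and 2.

**One optimal action.** If $K=1$, then $E=\{0\}$ and $P$ has rank $d_1-|S|$. In Example 1, with an interior optimal price vector $a^*$ and $m_*=|S|$ binding resources,
$$\Gamma=(d-m_*)\sqrt{\operatorname{Var}_{Z\sim\mathcal D(a^*)}\big[(a^*-A^\top\lambda^*)^\top Z\big]}.$$
Each binding resource removes one dimension. The relevant noise is that of revenue net of the value of the resources used.

**Enough atoms to balance every budget.** If $K=|S|+1$, then $P=I$ and $\Gamma=\sum_kd_k\sigma_k\sqrt{p_k^*}$. Consider one product with a binding inventory and purchase probability $q(\theta)$. If a single price is optimal, the first regime gives $\Gamma=0$. If the optimum mixes two interior prices, then
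$$\Gamma=\sum_{k=1}^2|a_k^*-\lambda^*|\sqrt{p_k^*\,q(a_k^*)\big(1-q(a_k^*)\big)}.$$
A binding inventory thus removes the $\sqrt T$ term when one price suffices, and mixing restores it.

**The intermediate regime.** Take two copies of $[-\frac12,\frac12]$, labeled $+$ and $-$. Let $f=\frac12H_\pm\theta^2-\theta\mp1$ and $g=(\pm1,\theta)$, with $H_\pm>0$ and noise of variance $\sigma^2$ in the loss only. Then $\lambda^*=(1,1)$, and the atoms are the two midpoints, with equal weights. We get $P_{\pm\pm}=H_\pm/(H_++H_-)$, so
$$\Gamma=\sigma\,\frac{\sqrt{H_+}+\sqrt{H_-}}{\sqrt{2(H_++H_-)}}.$$
Curvature cancels in the first two regimes. Here it matters, because a shared budget couples the positions of the atoms.

## 6 Conclusions

We have determined the local minimax regret of nondegenerate smooth continuum-armed bandits with knapsacks, including its leading constant. Dual feedback handles the budgets, and the remaining cost is that of estimating one projection of the Lagrangian gradients. Degenerate instances and unknown horizons remain open.

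## A Proof of Lemma 1

**Part 1.** Suppose that (4) equals $-(\xi,0,0)$, and put $x_k=\sqrt{p_k^*}H_k^{1/2}e_k$. The first block reads $x+M^\top\mu=-y$. The second gives $\mu\perp E$, so $M^\top\mu\perp\mathcal T$. The third gives $Mx=-\sum_kq_kb_k\in E$, so $x\in\mathcal T$. Hence $x=-Py$.

If $\xi=0$, then $e=0$ and $G_k^\top\mu=0$ for all $k$. Averaging the second block with weights $p_k^*$ gives $\nu=0$, so $\mu\perp b_k$ for all $k$. Assumption 2(c) gives $\mu=0$ and then $q=0$. Thus $J$ is invertible.

By 2(c), $E$ has dimension $K-1$, and $M$ followed by projection onto $E^\perp$ is surjective. Both properties persist under small perturbations. The projector onto the kernel of this composition, which is $P$, therefore varies smoothly.

**Parts 2 and 3.** Let $\varepsilon=\|F'-F\|_{C^3}$. Near $z^*$, the maps $\Psi'$ and $\Psi$ differ by $O(\varepsilon)$ in $C^2$. For small $\varepsilon$, the map $z\mapsto z-J^{-1}\Psi'(z)$ is a contraction of a fixed small ball around $z^*$. Its fixed point satisfies $\|z'-z^*\|=O(\varepsilon)$ and
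$$0=\Psi'(z^*)+(J+O(\varepsilon))(z'-z^*).$$
This gives the expansion. Positivity of $p'$ and $\lambda'_S$, the strict inequalities in 2(a), and condition 2(c) persist by continuity.

For $\theta$ near $a_k^*$, let $\theta^\circ$ be its projection onto the face spanned by the free coordinates of $a_k^*$. Take a small enough ball around $a_k^*$ and then a small enough $\varepsilon$. Throughout the ball, the inward derivatives of $L'$ exceed some $c_1>0$, and its Hessian along the face dominates $(1-\gamma)H_k$. Since $\Psi'(z')=0$,
$$L'(\theta)-v'\ge c_1\|\theta-\theta^\circ\|+\tfrac{1-\gamma}2\|H_k^{1/2}(\theta^\circ-a_k')\|^2 .$$
Outside these balls, $L-\mathrm{OPT}$ has a positive lower bound by compactness. The same holds for $L'-v'$ when $\varepsilon$ is small. This proves 2(b) for $\mathcal D'$, so $v'=\mathrm{OPT}'$. The display is then Part 3, and taking $\gamma=1/2$ gives the global growth bound. ∎

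## B Proof of Lemma 2

Number the remaining rounds from $1$. Since $\rho\ge T^{-1/18}$, both $\sqrt\eta=T^{-1/3}$ and $\|s\|=\tilde O(T^{-5/12})$ are $O(\rho T^{-1/4})$.

Let $\Lambda=\sum_kp_k^*(G_kG_k^\top+b_kb_k^\top)$. By Assumption 2(c), $\Lambda\succeq c_1I$ for a constant $c_1>0$. Let $\tau$ be the first time that $\|\mu_t\|>T^{-1/4}$. Before $\tau$, the actions and probabilities in (6) are valid. Moreover, $\tilde b_k=b_k+O(\rho)$ and
$$g_S(a_{k,t})=g_S(\bar a_k)-G_kG_k^\top\mu_t+O(\rho\|\mu_t\|).$$
Multiply by $p_{k,t}$ and sum over $k$. For $t<\tau$, this gives
$$\mathbb E[c_{t,S}\mid\text{past}]+s=-\Lambda\mu_t+\tilde O(\rho T^{-1/4}).$$
Consequently, for $t\le\tau$,
$$\mu_t=\eta\sum_{i<t}(I-\eta\Lambda)^{t-1-i}\big(\tilde O(\rho T^{-1/4})+\upsilon_i\big),$$
where the $\upsilon_i$ are bounded martingale differences, set to zero from time $\tau$ onward.

The norms of the matrix weights sum to $O(1)$, and their squares sum to $O(\eta)$. Azuma's inequality and a union bound over $t$ give, with high probability,
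$$\|\mu_t\|=\tilde O(\rho T^{-1/4}+\sqrt\eta)=\tilde O(\rho T^{-1/4})<T^{-1/4}.$$
On this event $\tau$ does not occur. Summing the dual updates yields
$$C_{T,S}=C_{T-T',S}-T's+\mu_{T'+1}/\eta=-T^{5/12}\mathbf 1+\tilde O(\rho T^{5/12}).$$
For $i\notin S$, each of the last $T'$ rounds has conditional mean consumption below a negative constant. Azuma's inequality gives $C_{T,i}\le-\Omega(T)$. This proves the claims about $C_T$.

Finally, Taylor's theorem gives
$$\Delta(a_{k,t})=\tfrac12\|H_k^{1/2}(\bar a_k-a_k^*)\|^2+\tilde O(\rho T^{-1/2}).$$
With high probability, index $k$ is drawn at most $p_k^*T+\tilde O(T^{3/4})$ times. Multiplying and summing over $k$ completes the proof. ∎

## C Proof of Lemma 3

The grid requires $\tilde O(\rho^{-3d-6})=\tilde O(T^{1/3})$ rounds, and Step 3 adds only $O(1)$ points. By Hoeffding's inequality, all sample first and second moments have error $O(\rho^3)$ with high probability. We work on this event.

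Rounding the true atoms to the grid gives a feasible solution of the estimated program with value $\mathrm{OPT}+O(\rho^3)$. Hence
$$\int f\,d\tilde\pi-\mathrm{OPT}\le O(\rho^3),\qquad\int g\,d\tilde\pi\le\tilde O(\rho^3)\mathbf 1 .$$
The first left side equals $\int\Delta\,d\tilde\pi-\lambda^{*\top}\int g\,d\tilde\pi$. Since $\Delta\ge0$ and $\lambda_S^*$ is bounded away from zero,
$$\int\Delta\,d\tilde\pi=\tilde O(\rho^3),\qquad\Big\|\int g_S\,d\tilde\pi\Big\|=\tilde O(\rho^3).$$
By Lemma 1, the mean squared distance under $\tilde\pi$ to the nearest atom is $\tilde O(\rho^3)$.

Assign each support point to a nearest atom, and let $\tilde p_k$ be the mass assigned to atom $k$. Then
$$\int g\,d\tilde\pi=\sum_k\tilde p_kg(a_k^*)+\tilde O(\rho^{3/2}).$$
Affine independence gives $\tilde p=p^*+\tilde O(\rho^{3/2})$. Assumption 2(a) now shows that Step 2 identifies $S$.

There are at most $m+1$ support points, so every atom is assigned a point of mass at least $\delta$. Every point of such mass lies within $\tilde O(\rho^{3/2})\le\rho$ of an atom. Since $\rho\ll\delta\ll1$, Step 2 retains exactly one point per atom and rounds exactly its non-free coordinates.

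Central differences estimate derivatives of order at most two with error $O(\rho+\rho^3/\rho^2)=O(\rho)$. The covariance error is also $O(\rho)$.

With the atoms fixed, (3) is affine in $(p,\lambda,v)$. Its estimated coefficient matrix is within $O(\rho)$ of the corresponding columns of $J$, which are linearly independent. The true parameters leave a residual of size $O(\rho)$, so least squares has error $O(\rho)$. The remaining estimates are locally smooth functions of these quantities, by Lemma 1. ∎

## D Proof of Lemma 4

Work on the event of Lemma 3. Then $\|U_k\|=O(1)$ and $\|U_k^{-1}\|=\tilde O(1)$. Put $e_j=\|z^j-z^*\|$ and $r_j=1/(h\sqrt{n_j})$.

**Error recursion.** Suppose that $e_j=O(\rho)$, so that epoch $j$ is valid. Taylor's theorem and $\mathbb E\,u_iu_i^\top=I$ give
$$\hat\Psi_j=\Psi(z^j)+\xi^j+\tilde O(h^2).$$
Given the past, $\xi^j$ is an average of $n_j$ independent centered vectors. Their gradient blocks are bounded by $\tilde O(1/h)$ and their other blocks by $O(1)$. With high probability, the corresponding blocks of $\xi^j$ are $\tilde O(r_j)$ and $\tilde O(n_j^{-1/2})$.

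We have $\Psi(z^j)=J(z^j-z^*)+O(e_j^2)$ and $\hat J=J+O(\rho)$. Therefore
$$z^{j+1}-z^*=-J^{-1}\xi^j+O(\rho e_j)+\tilde O(\rho r_j+h^2).\tag{d1}$$
Since $h^2=O(r_j)$, it follows that $e_{j+1}\le e_j/4+\tilde O(r_j)$. Also $r_j=\tilde O(T^{-1/12})$, so the hypothesis $e_j=O(\rho)$ persists.

The ratios $r_j/r_{j+1}$ are at most $\sqrt2$, except for the last, which is $\tilde O(1)$. Unrolling the recursion gives $e_j=O(4^{-j}\rho)+\tilde O(r_j)$ for $j\le j_*$. Thus
$$e_{j_*}=\tilde O(T^{-1/4}),\qquad\sum_jn_je_j=\tilde O(T^{7/12}),\qquad\sum_jn_je_j^2=O(\rho^2\sqrt T)+\tilde O(T^{1/3}).\tag{d2}$$

**Inputs to Lemma 2.** Let $\xi=(\xi_k)_k$ be the gradient blocks of $\xi^{j_*}$. Equations (d1) and (d2) give
$$\bar z-z^*=-J^{-1}(\xi,0,0)+\tilde O(\rho T^{-1/4}),\qquad\|\xi\|=\tilde O(T^{-1/4}).\tag{d3}$$
Hence $\|\bar z-z^*\|=\tilde O(T^{-1/4})$ and $\Psi(\bar z)=-(\xi,0,0)+\tilde O(\rho T^{-1/4})$. The last block of this identity is the required bound on $\sum_k\bar p_kg_S(\bar a_k)$.

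The epochs last $O(T^{5/6})$ rounds. A pair in epoch $j$ has mean net consumption $O(e_j+h^2)$ on $S$. By (d2) and Hoeffding's inequality, $\|C_{T-T',S}\|=\tilde O(T^{7/12})$, including the pilot.

**Cost.** By Taylor's theorem, the conditional mean of the sum of $\Delta$ over one pair is
$$h^2\sum_kp_k^j\operatorname{tr}(U_k^\top H_kU_k)+O(e_j^2+h^3)=h^2\Big(\sum_k\operatorname{tr}V_k+O(\rho)\Big)+O(e_j^2).$$
Each pair contributes $O(h^2+e_j^2)$. With high probability, the epoch total therefore deviates from its mean by $\tilde O(\sqrt{n_j}(h^2+e_j^2))$, which is negligible. Since $h^2\sum_jn_j=(\frac12+O(\delta))\sqrt T$, the cost bound follows from (d2).

**Accuracy.** Put $y_k=\sqrt{p_k^*}H_k^{-1/2}\xi_k$. Lemma 1 and (d3) give $x(\bar z)=-Py+\tilde O(\rho T^{-1/4})$, which proves the pathwise bound.

Let $\hat w=(1,\lambda^{j_*})$, extended by zeros outside $S$. Before centering, one pair contributes to gradient block $k$ the vector
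$$\frac{\mathbf 1\{k_i=k\}}{2hp_k^{j_*}}\,U_k^{-\top}u_i\;\hat w^\top(Y_i^+-Y_i^-).$$
The indicators make the joint second-moment matrix block diagonal. Given $k_i=k$ and $u_i$, the last factor has second moment $2\sigma_k^2+O(\rho)$. Covariance is bounded by the second moment, and $2h^2n_{j_*}\ge\sqrt T$. Therefore
$$\operatorname{Cov}(\xi)\preceq T^{-1/2}\operatorname{diag}\Big(\frac{\sigma_k^2+O(\rho)}{p_k^{j_*}}\,(U_kU_k^\top)^{-1}\Big)_k .$$
Substituting the definition of $U_k$ gives
$$\operatorname{Cov}(y)\preceq T^{-1/2}\operatorname{diag}\big(p_k^*\sigma_k^2V_k^{-1}+\tilde O(\rho)I\big)_k .$$
Since $y$ is centered, $\mathbb E\|Py\|^2=\operatorname{tr}(P\operatorname{Cov}(y))$. The claim follows because $\tilde O(\rho)=O(\delta)$. ∎

## E Proof of Theorem 1

For large $T$, the events of Lemmas 2–4 hold together with probability at least $1-T^{-2}$. Their complement contributes $O(1/T)$ to (2). On these events $C_T\le0$, the pilot costs $\tilde O(T^{1/3})$, and $|\lambda^{*\top}C_T|=O(T^{5/12})$.

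Lemma 3 gives $W_k\preceq V_k^2\preceq W_k+2\delta I$. Hence
$$\operatorname{tr}(W_kV_k^{-1})\le\operatorname{tr}V_k\le\operatorname{tr}W_k^{1/2}+d\sqrt{2\delta}.$$
By Lemma 4, the epochs cost at most $\frac12(\Gamma+O(\sqrt\delta))\sqrt T$.

The final phase costs at most $\frac T2\|Py\|^2+\tilde O(\rho\sqrt T)$. Condition on the history before the last epoch. As $\|Py\|^2\ge0$, we may drop the indicators of the later events and apply the expectation bound of Lemma 4. This gives another $\frac12(\Gamma+O(\sqrt\delta))\sqrt T$. Adding the terms in (2) proves the theorem. ∎

## F Proof of Theorem 2

Fix a small $\gamma>0$. Constants in lower-order terms may depend on $\gamma$.

### F.1 A Prior on Nearby Instances

Choose disjoint balls $\mathcal B_k$ around the atoms on which Lemma 1(3) applies. Shrink them so that, whenever $\sigma_k>0$, the ratio $w^\top\Sigma(\theta)w/\sigma_k^2$ lies in $[1-\gamma,1+\gamma]$ on $\mathcal B_k$. Let $\chi_k:\Theta\to[0,1]$ be smooth, supported in $\mathcal B_k$, and equal to one on a smaller ball $\mathcal B_k^\circ$ around $a_k^*$. On $\mathcal B_k$, put $\zeta_k(\theta)=H_k^{1/2}(\theta-a_k^*)_{\rm free}$, and set $\zeta_k=0$ elsewhere.

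Let $\mathcal K=\{k:\sigma_k>0\}$. For $k\in\mathcal K$, define
$$s_k(\theta,Z)=\chi_k(\theta)\,w^\top\big(Y(\theta;Z)-F(\theta)\big)/\sigma_k .$$
For small $\phi=(\alpha_k,\beta_k)_{k\in\mathcal K}$, with $\alpha_k\in\mathbb R$ and $\beta_k\in\mathbb R^{d_k}$, let $\mathcal D_\phi(\theta)$ have density
$$1+\sum_{k\in\mathcal K}s_k(\theta,Z)\big(\alpha_k+\beta_k^\top\zeta_k(\theta)\big)\tag{f1}$$
relative to $\mathcal D(\theta)$. This is a density because each $s_k$ is bounded and centered. The mean becomes
$$F_\phi=F+\sum_{k\in\mathcal K}\chi_k\,(\alpha_k+\beta_k^\top\zeta_k)\,\Sigma w/\sigma_k .$$
By Assumption 1, $\mathcal D_\phi\in\mathcal N_{O(\|\phi\|)}$.

Draw the coordinates of $\phi$ independently with densities $r^{-1}\cos^2(\pi u/(2r))$, $u\in[-r,r]$. Use $r=T^{-1/3}$ for each $\alpha_k$, and $r=T^{-1/5}$ for each coordinate of $\beta_k$. For large $T$, the prior is supported in $\mathcal N_\epsilon$. Set $\beta_k=0$ for $k\notin\mathcal K$.

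The gradient blocks of $\Psi_\phi(z^*)$ are $\sigma_kH_k^{1/2}\beta_k+O(T^{-1/3})$, and its other blocks are $O(T^{-1/3})$. Since $\|\phi\|^2=O(T^{-2/5})$, Lemma 1 shows that the perturbed optimum $z^\phi$ satisfies
$$x(z^\phi)=-Py+O(T^{-1/3}),\qquad y_k=\sqrt{p_k^*}\,\sigma_k\beta_k .\tag{f2}$$

### F.2 Decomposing the Regret

Expectations now include the prior. It suffices to consider a sequence of horizons and policies whose prior-averaged value $\mathsf R$ of $\mathrm{Reg}+\kappa\,\mathrm{Vio}$ is $O(\sqrt T)$.

For large $T$, the coordinates of $\lambda_S^\phi$ are bounded away from both $0$ and $\kappa$. Identity (2) gives, for a constant $c_1>0$,
$$\mathsf R\ge\mathbb E\sum_t\Delta_\phi(\theta_t)+c_1\mathbb E\|C_{T,S}\|_1 .\tag{f3}$$

Define observable weights $\omega_{k,t}=s_k(\theta_t,Z_t)^2$ for $k\in\mathcal K$, and $\omega_{k,t}=\chi_k(\theta_t)^2$ otherwise. Given $\phi$, the past and $\theta_t$, the mean of $\omega_{k,t}$ lies between $(1-2\gamma)\chi_k(\theta_t)^2$ and $(1+2\gamma)\chi_k(\theta_t)^2$. Put
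$$\Omega_k=\sum_t\omega_{k,t},\qquad\bar\zeta_k=\frac1{\Omega_k}\sum_t\omega_{k,t}\zeta_k(\theta_t),\qquad X_k=\sum_t\omega_{k,t}\big(\zeta_k(\theta_t)-\bar\zeta_k\big)\big(\zeta_k(\theta_t)-\bar\zeta_k\big)^\top,$$
with $\bar\zeta_k=0$ if $\Omega_k=0$. Lemma 1(3), inequality (f3) and the weighted variance identity give
$$\mathsf R\ge\frac{1-\gamma}{2(1+2\gamma)}\,\mathbb E\sum_k\Big[\operatorname{tr}X_k+\Omega_k\big\|\bar\zeta_k-\zeta_k(a_k^\phi)\big\|^2\Big].\tag{f4}$$

We claim that the observable event
$$\mathcal E=\big\{\Omega_k\ge(1-3\gamma)p_k^*T\ \text{ and }\ \|\bar\zeta_k\|\le T^{-1/6}\ \text{ for all }k\big\}$$
has probability tending to one.

Let $N_k$ count the plays in $\mathcal B_k^\circ$. By (f3) and Lemma 1(2), the expected sum of squared distances from the actions to the perturbed atoms is $O(\sqrt T)$. These atoms are within $O(T^{-1/5})$ of the original ones. Hence, in probability,
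$$\sum_k\frac{N_k}T\to1,\qquad\frac1T\sum_tg_{\phi,S}(\theta_t)-\sum_k\frac{N_k}Tb_k\to0 .$$
By (f3), $C_{T,S}/T\to0$. The difference $C_{T,S}-\sum_tg_{\phi,S}(\theta_t)$ is a martingale with bounded increments. Therefore $\sum_k(N_k/T)b_k\to0$, and affine independence gives $N_k/T\to p_k^*$.

The weights are bounded, so $\Omega_k\ge(1-2\gamma)N_k-O_P(\sqrt T)$. Then (f4) gives $\|\bar\zeta_k-\zeta_k(a_k^\phi)\|=O_P(T^{-1/4})$, and so $\|\bar\zeta_k\|=O_P(T^{-1/5})$. This proves the claim.

### F.3 Bounding the Posterior Covariance

Let $\mathcal F$ contain all observations and the policy's internal randomness. The posterior is proportional to the prior times the product of the factors (f1). Since the balls are disjoint, the pairs $(\alpha_k,\beta_k)$ are independent given $\mathcal F$.

Fix $k\in\mathcal K$ with $d_k\ge1$, and let $\varpi$ be the posterior density of $(\alpha_k,\beta_k)$. Both $\varpi$ and its gradient vanish on the boundary of its support. Integration by parts and the Cauchy–Schwarz inequality give
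$$\operatorname{Cov}\big((\alpha_k,\beta_k)\mid\mathcal F\big)\succeq\mathcal I_k^{-1},\qquad\mathcal I_k=\mathbb E[\nabla\log\varpi\,\nabla\log\varpi^\top\mid\mathcal F]=\mathbb E[-\nabla^2\log\varpi\mid\mathcal F].$$
The factors (f1) tend uniformly to one. Differentiating their logarithms gives, for large $T$,
$$\mathcal I_k\preceq(1+\gamma)\sum_t\omega_{k,t}\begin{pmatrix}1\\ \zeta_k(\theta_t)\end{pmatrix}\begin{pmatrix}1\\ \zeta_k(\theta_t)\end{pmatrix}^{\!\top}+\operatorname{diag}(R_\alpha,R_\beta).$$
The last term is the posterior mean of the negative Hessian of the log prior. It is positive definite. Direct integration gives $\mathbb ER_\alpha=\pi^2T^{2/3}$ and $\mathbb ER_\beta=\pi^2T^{2/5}I$.

The inverse of the $\beta$-block of $\mathcal I_k^{-1}$ has quadratic form $u\mapsto\min_\alpha(\alpha,u)^\top\mathcal I_k(\alpha,u)$. Choosing $\alpha=-\bar\zeta_k^\top u$ yields
$$\operatorname{Cov}(\beta_k\mid\mathcal F)\succeq\frac{\tilde X_k^{-1}}{1+\gamma},\qquad\tilde X_k=X_k+R_\alpha\bar\zeta_k\bar\zeta_k^\top+R_\beta .\tag{f5}$$
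By the definition of $\mathcal E$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{tr}(\tilde X_k-X_k)\big]=O(T^{1/3}+T^{2/5})=o(\sqrt T).\tag{f6}$$

### F.4 Completing the Proof

Let $\bar x=(\sqrt{p_k^*}\,\bar\zeta_k)_k$. On $\mathcal E$, equation (f2) gives
$$\sum_k\Omega_k\|\bar\zeta_k-\zeta_k(a_k^\phi)\|^2\ge(1-3\gamma)T\|\bar x-x(z^\phi)\|^2\ge(1-4\gamma)T\|\bar x+Py\|^2-O(T^{1/3}).$$
The vector $\bar x$ is $\mathcal F$-measurable, and the blocks of $y$ are conditionally independent. Hence
$$\mathbb E\big[\|\bar x+Py\|^2\mid\mathcal F\big]\ge\operatorname{tr}\big(P\operatorname{Cov}(y\mid\mathcal F)\big)=\sum_k\operatorname{tr}\big(W_k\operatorname{Cov}(\beta_k\mid\mathcal F)\big).$$
Combining these inequalities with (f4)–(f6), we obtain
$$\mathsf R\ge\frac{1-O(\gamma)}2\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{k\in\mathcal K,\ d_k\ge1}\big(\operatorname{tr}\tilde X_k+T\operatorname{tr}(W_k\tilde X_k^{-1})\big)\Big]-o(\sqrt T),$$
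where the constant in $O(\gamma)$ is absolute.

For $X\succ0$ and $W\succeq0$, expanding $\|X^{1/2}-\sqrt T\,X^{-1/2}W^{1/2}\|_{\rm F}^2\ge0$ gives
$$\operatorname{tr}X+T\operatorname{tr}(WX^{-1})\ge2\sqrt T\operatorname{tr}W^{1/2}.$$
The omitted atoms contribute zero to $\Gamma$. Therefore $\mathsf R\ge(1-O(\gamma))\Pr(\mathcal E)\,\Gamma\sqrt T-o(\sqrt T)$. The supremum over $\mathcal N_\epsilon$ is at least the prior average. Letting $T\to\infty$ and then $\gamma\to0$ proves the theorem. ∎

## G Proof of Proposition 1

Let $\vartheta$ collect the polynomial coefficients and the shift of $g$. The shifts for which (1) is feasible form a convex set, whose boundary is null. In its interior, Slater's condition holds.

Duality and Carathéodory's theorem, applied to the compact set $\operatorname{conv}F(\Theta)$, then give a multiplier and an optimal mixture. The mixture has $K\le m+2$ distinct atoms with positive weights, all minimizing $L$. This is a zero of (3), with $S$ the support of the multiplier. There are finitely many choices of $K$, $S$ and the faces containing the atoms. Fix one, and restrict $z$ to distinct atoms in the relative interiors of those faces.

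Polynomials of degree $3n-1$ can match arbitrary derivatives up to order two at $n$ distinct points. To set the derivatives at one point, multiply a suitable quadratic by the cubes of $n-1$ affine functions, each vanishing at one of the other points and not at this one. We use this for $n\le m+3$.

It follows that $\partial_\vartheta\Psi$ is surjective. The zeros of $\Psi$ in $(z,\vartheta)$ therefore form a $C^1$ manifold of dimension $\dim\vartheta$. Apply Sard's theorem to its projection onto $\vartheta$. For almost every $\vartheta$, the Jacobian $\partial_z\Psi$ is then invertible at every zero. This implies 2(c): an affine dependence among the $b_k$, or a nonzero $\mu$ orthogonal to all $b_k$ and all columns of the $G_k$, would give a kernel vector in (4).

At minimizers of $L$, the Hessians are positive semidefinite and the inward derivatives are nonnegative. Thus 2(a) or 2(b) can fail only in one of four ways:

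1. A constraint outside $S$ is tight.
2. An inward derivative vanishes at an atom.
3. Some $H_k$ has rank less than $d_k$.
4. A further point, interior to a face of dimension $d'$, is critical for $L$ on that face and has value $v$.

The first two cases add one equation. For each rank, the third restricts $H_k$ to a manifold of positive codimension. The fourth adds $d'$ unknowns and $d'+1$ equations.

In every case, interpolation and the shifts of $g$ allow the added quantities to be varied independently of $\Psi$. The solutions therefore form finitely many $C^1$ manifolds of dimension less than $\dim\vartheta$, and their projections onto $\vartheta$ are null. A finite union over the choices fixed above completes the proof. ∎
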